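# The Snapshot Complexity of Super-Resolution DOA Estimation With Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many incomplete snapshots an $n$-sensor uniform linear array needs to locate a fixed number $r$ of sources. The spatial frequencies may be as close as $\Delta/n$, with $\Delta$ small, and must be found to within a small fraction of this distance. We assume white noise of known variance, a well-conditioned source covariance and bounded fourth moments. When $k\ge2$ random sensors are read in each snapshot, we obtain the minimax number of snapshots at every signal-to-noise ratio, up to constant factors and an additive $O(\log n)$. To the same precision, no adaptive choice of sensors does better. In particular, resolving $r\ge k$ sources without noise takes on the order of $\Delta^{-4(r-k+1)}$ snapshots. We also solve the problem when entries are observed independently with probability $p$, for every $p$, up to constant factors and the cost of collecting $O(\log n)$ snapshots with two entries. Finally, for fixed $n$, $p<1$ and $r\ge2$, we prove that at high signal-to-noise ratio every method based on the zero-filled sample covariance obeys the lower bound for $k=2$, once the sample size exceeds a constant.

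**Index Terms**—Direction of arrival (DOA), minimax estimation, missing data, MUSIC, super-resolution.

## I. INTRODUCTION

An array often cannot deliver all of its readings. It may have fewer receivers than sensors, or its sensors may share a narrow link to a central processor. A designer then needs to know how much data can be dropped before the sources can no longer be located.

Suryaprakash and Nadakuditi [1] studied this question for one source and one algorithm. They observe each entry of the data matrix with probability $p$, replace the others by zeros, and apply MUSIC [2]. They prove consistency above a critical value of $p$ and, subject to a conjecture, derive the mean squared error. Subspace methods are valued mainly because they separate several sources within one beamwidth. What missing data costs in that task, for the best possible method, is the subject of this paper.

For complete data, super-resolution is well developed. Lee [3] found the Cramér–Rao bound for closely spaced sources. Batenkov *et al.* [4] found minimax rates for one snapshot in bounded noise, and multi-snapshot subspace methods are analyzed in [5], [6]. For incomplete data, estimators and Cramér–Rao bounds were given by Sheinvald and Wax [7] and by Larsson and Stoica [8]. Convex recovery from random entries is guaranteed when the sources are separated beyond the Rayleigh limit [9]. Fixed sparse arrays are treated in [10]–[13]. To our knowledge, none of these works gives matching upper and lower bounds in the number of observed entries, the separation and the signal-to-noise ratio (SNR).

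We make three contributions.

1. We find the snapshot complexity when $k$ random sensors are read per snapshot, including the case $k\le r$. The lower bound also holds for adaptive sensor selection.
2. We find the snapshot complexity for the missing-entry model of [1], including very small $p$, where a new transition appears.
3. We show that, for a fixed array at high SNR, forming the zero-filled sample covariance destroys information that no later processing can recover.

Throughout, $r$ is fixed, the bounds concern the worst source configuration, and they match up to constant factors and an additive logarithmic term. Our estimator is a search procedure designed to prove achievability. We do not claim that it is computationally practical.

The estimator uses determinants that compare a snapshot with candidate steering vectors on the observed sensors. These cancel the strong part of the signal exactly, whichever entries are missing. Determinants on $r+1$ entries are familiar from identifiability results in matrix completion [14]. Here we use determinants of all smaller orders as well, and multiplying two of *consecutive* orders gives the sharp rate. We also draw on Prony's annihilating filters, the decimation idea of [4], [15], and moment-matching lower bounds as used for mixtures [16].

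Section II gives the model and Section III the main theorems. Section IV constructs the estimator, Section V treats zero filling, and Section VI concludes.

## II. SYSTEM MODEL AND SNAPSHOT COMPLEXITY

The sensors are indexed by $x\in\{0,\dots,n-1\}$. We describe a direction by its spatial frequency $\omega\in\mathbb R/2\pi\mathbb Z$, with steering vector $e_\omega(x)=e^{i\omega x}$. For frequencies, $|\cdot|$ is the distance to $2\pi\mathbb Z$. The $m$ snapshots are independent copies of
$$y=\sum_{l=1}^r s_l\,e_{\omega_l}+\sigma w. \tag{1}$$
Fix $\kappa\ge2$ and $\mu\ge8$. A law of the form (1) is *admissible* if the following hold.

- The frequencies $\Omega=\{\omega_1,\dots,\omega_r\}$ are at least $\Delta/n$ apart.
- The matrix $P=\mathbb E\,ss^H$ satisfies $\kappa^{-1}I\preceq P\preceq\kappa I$, and $\mathbb E|s_l|^4\le\mu$.
- The entries of $w$ are independent of each other and of $s$. They have mean zero, variance one and fourth absolute moment at most $\mu$.

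The numbers $r,\kappa,\mu$ and $\sigma\ge0$ are known. In each snapshot we see a set $S$ of sensors and the entries of $y$ on $S$. We consider three ways of choosing $S$.

- **Random selection:** $S$ is a uniformly random set of size $k$.
- **Adaptive selection:** $S$ has size $k$ and is chosen by any rule, possibly randomized, from the earlier observations.
- **Independent loss:** each sensor belongs to $S$ independently with probability $p$, as in [1].

In the first and third cases the sets are independent of each other and of the snapshots.

A set $\widehat\Omega$ of $r$ frequencies is *accurate* if every $\omega_l$ is within $\varepsilon/n$ of one of its members. An estimator *succeeds* if it is accurate with probability at least $3/4$ under every admissible law. Let $m_k^{\rm ran}$, $m_k^{\rm ad}$ and $m_p^{\rm ind}$ be the smallest $m$ for which success is possible in the three models.

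We assume throughout that
$$n\ge n_0,\qquad 0<\Delta\le c_0,\qquad 0<\varepsilon\le c_0\Delta, \tag{2}$$
where $n_0$ is large and $c_0$ is small, depending only on $r$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $r,\kappa,\mu$.

We write $\langle f,g\rangle=n^{-1}\sum_x\overline{f(x)}g(x)$, with norm $\|\cdot\|$. For a set $U$ of frequencies, $[U]$ is the span of its steering vectors. Finally, set
$$\rho(\omega,\nu)=\min\{1,n|\omega-\nu|\},\qquad \Lambda(\omega,U)=\prod_{\nu\in U}\rho(\omega,\nu).$$
Note that $\rho$ is a metric.

## III. SNAPSHOT COMPLEXITY WITH MISSING DATA

Put $\lambda_b=\Delta^{2b}$ for $0\le b<r$, and $\lambda_r=0$. For $k\ge2$ and $\eta\ge0$, define
$$H_k(\eta)=\frac{(\lambda_{a-1}+\eta)(\lambda_a+\eta)}{\varepsilon^2\Delta^{4r-4}},\qquad a=\min\{k-1,r\}. \tag{3}$$

### A. A Fixed Number of Entries per Snapshot

**Theorem 1.** *Assume (2). Let $2\le k\le n$ and $\sigma\ge0$, and put*
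$$\eta=\sigma^2/k,\qquad M_k=H_k(\eta)+\eta^2\log n .$$
*Then*
$$cM_k\le m_k^{\rm ad}\le m_k^{\rm ran}\le C(M_k+\log n).$$
*The upper bound is attained without knowledge of $\Delta$ or $\varepsilon$. The lower bound already holds for uncorrelated Gaussian sources in Gaussian noise.*

### B. Independently Missing Entries

**Theorem 2.** *Assume (2). Let $0<p\le1$ and $\sigma\ge0$. Put $d=pn$, $d_-=\min\{d,1\}$, $d_+=\max\{d,1\}$, and*
$$\eta=\sigma^2/d_+,\qquad M_p=\min_{2\le j\le r+1}\frac{1+H_j(\eta)}{d_-^{\,j}}+\frac{\eta^2\log n}{d_-^2}.$$
*Then*
$$cM_p\le m_p^{\rm ind}\le C\big(M_p+d_-^{-2}\log n\big).$$

### C. Discussion

The following comments disregard the additive logarithmic terms in the upper bounds.

*More entries than sources.* For $k>r$,
$$H_k(\eta)=\frac{\eta}{\varepsilon^2\Delta^{2r-2}}+\frac{\eta^2}{\varepsilon^2\Delta^{4r-4}}.$$
The same expression governs Theorem 2 when $pn\ge1$, with $\eta=\sigma^2/(pn)$. In this range, missing entries only multiply the SNR by $p$, at every SNR and separation. For $k=n$, the first term has the known high-SNR order [3], [5].

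*No more entries than sources.* For $k\le r$, the randomness of the signals limits resolution even without noise. With $\sigma=0$ and $\varepsilon\asymp\Delta$,
$$H_k(0)\asymp\Delta^{-4(r-k+1)}.$$
Each additional receiver saves a factor $\Delta^{-4}$, until there are $r+1$ of them. Choosing the sensors adaptively does not change these exponents.

*Very sparse data.* For $d\le1$, $\sigma=0$ and $\varepsilon\asymp\Delta$, the terms in the minimum form a geometric progression up to constants. Hence
$$M_p\asymp\min\big\{d^{-2}\Delta^{-4(r-1)},\ d^{-(r+1)}\big\}.$$
For $r\ge2$ there is a transition at $pn\asymp\Delta^4$. Below it, snapshots with two entries suffice for the optimal order. Above it, the complexity is set by the rare snapshots with $r+1$ entries.

*One source.* Take $r=1$, $m\asymp n$ and constant $\varepsilon$, and fix the eigen-SNR $\gamma=n/\sigma^2$, as in [1]. The smallest usable $p$ has order $\gamma^{-1}\sqrt{(\log n)/m}$. The critical fraction for MUSIC in [1] has order $\gamma^{-1}\sqrt{n/m}$.

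### D. Proof of Theorem 1

We use three propositions. The first two concern random selection, with $\eta=\sigma^2/k$, and are proved in Section IV. Call a set $\Xi$ of frequencies a *cover* if $|\Xi|\le5\kappa^2r$ and every source is within $\pi/n$ of $\Xi$.

**Proposition 1.** *From $C(1+\eta)^2\log n$ snapshots one can find a cover with probability at least $11/12$.*

**Proposition 2.** *Given a cover and $N\ge C(1+H_k(\eta))$ further snapshots, one can find an accurate estimate with probability at least $11/12$, without knowing $\Delta$ or $\varepsilon$.*

For two laws, write $\mathrm{hel}^2=1-\int\sqrt{d\mathbb P_0\,d\mathbb P_1}$. The integral is their affinity. The next result is proved in Appendix B.

**Proposition 3.** *There are two admissible Gaussian laws with uncorrelated sources such that no estimate is accurate for both. Their restrictions to one sensor coincide. Their restrictions to any set of $k\ge2$ sensors satisfy*
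$$\mathrm{hel}^2\lesssim\frac1{1+H_k(\sigma^2/k)}.$$

The upper bound in Theorem 1 follows by giving half of the snapshots to each of Propositions 1 and 2.

For the lower bound, a successful procedure distinguishes the two laws of Proposition 3. The laws of the complete observation records therefore have total variation distance at least $1/2$, and so $\mathrm{hel}^2\ge1/8$. Integrating one snapshot at a time shows that their affinity is at least the $m$th power of the smallest one-snapshot affinity, for any selection rule. Hence $m\gtrsim1+H_k(\eta)$.

Next suppose $\sigma>0$. Consider the $\lfloor n/r\rfloor$ configurations
$$\{(rj+l)/n:1\le l\le r\},\qquad 0\le j<\lfloor n/r\rfloor,$$
with circular Gaussian data and $P=I$. No estimate is accurate for two of them. On $k$ sensors, let $\gamma_i$ be the eigenvalues of the signal covariance divided by $\sigma^2$. The Kullback–Leibler divergence from pure noise is
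$$\sum_i\big(\gamma_i-\log(1+\gamma_i)\big)\le\tfrac12(rk/\sigma^2)^2. \tag{4}$$
The chain rule and Fano's inequality give $m\gtrsim\eta^2\log n$. ∎

### E. Proof of Theorem 2

*Upper bound.* A snapshot with at least $k$ entries can be thinned to a uniformly random set of size $k$.

If $d>2r+2$, use $k=\lceil d/2\rceil$ in both propositions. Then $\mathbb P(|S|\ge k)\ge1/2$ by Cantelli's inequality, and $H_k(\sigma^2/k)\lesssim H_j(\eta)$ for every $j$.

If $d\le2r+2$, use $k=2$ in Proposition 1 and the minimizing $k=j$ in Proposition 2. Then $\mathbb P(|S|\ge k)\gtrsim d_-^k$ and $\sigma^2/k\lesssim\eta$.

In either case, Chebyshev's inequality shows that the two halves of the data contain enough usable snapshots with probability at least $11/12$.

*Lower bound.* For $k\ge2$,
$$H_k(\sigma^2/k)\ge(1+k/d_+)^{-2}H_{\min\{k,r+1\}}(\eta).$$
Also, for $j\le r+1$,
$$\mathbb E\big[(1+|S|/d_+)^2\,\mathbf 1_{|S|\ge j}\big]\lesssim d_-^j .$$
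For $d\ge1$ this is a second moment bound. For $d<1$ it follows from $\mathbb P(|S|=k)\le d^k/k!$.

Thus one masked snapshot under the two laws of Proposition 3 has
$$\mathrm{hel}^2\lesssim\sum_{j=2}^{r+1}\frac{d_-^j}{1+H_j(\eta)},$$
which gives the first term of $M_p$.

For the second term, repeat the Fano argument. In the reference law, give snapshots with one entry the variance $r+\sigma^2$, so that they contribute no divergence. By (4) and $\mathbb E[|S|^2\mathbf 1_{|S|\ge2}]\le2d^2$, we obtain
$$m\gtrsim\sigma^4d^{-2}\log n=\eta^2d_-^{-2}\log n. \qquad∎$$

## IV. AN ESTIMATOR THAT ATTAINS THE BOUND

This section uses Lemmas 2 and 3 of Appendix A, with $Q=(2r+1)^2$.

### A. Quadratic Statistics

For each snapshot, draw $k$ independent uniform labels from $\{0,\dots,n-1\}$. Assign distinct observed sensors to the distinct labels, uniformly at random. The resulting *draws* $x_1,\dots,x_k$ are all observed. They are independent and uniform on the array, and independent of $y$.

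Let $L(g)=\sum_xu_xg(x)$ and $L'(g)=\sum_xv_xg(x)$ be functionals determined by the draws and supported on them. Define
$$Z=L(y)\overline{L'(y)}-\sigma^2\sum_xu_x\overline{v_x}. \tag{5}$$
Then
$$\mathbb EZ=\sum_{l,j}P_{lj}\,\mathbb E\big[L(e_{\omega_l})\overline{L'(e_{\omega_j})}\big].$$

Let $n_x$ count the draws equal to $x$. The number of coinciding pairs of draws has mean and variance at most $k$, since the corresponding indicators are pairwise independent and $k\le n$. Hence $\mathbb E(\sum_xn_x^2)^2\lesssim k^2$. Whenever $|u_x|\lesssim n_x/k$, it follows that
$$|L(g)|\lesssim\|g\|_\infty,\qquad \mathbb E|L(w)|^4\lesssim\mathbb E\Big(\sum_x|u_x|^2\Big)^2\lesssim k^{-2}. \tag{6}$$

### B. Proof of Proposition 1

For each of the $n$ frequencies $\xi\in(2\pi/n)\mathbb Z$, let $L(g)$ and $L'(g)$ average $\overline{e_\xi}\,g$ over two disjoint groups of $\lfloor k/2\rfloor$ draws. By (6), the statistic (5) has variance $O((1+\eta)^2)$. Its mean $B(\xi)$ lies within a factor $\kappa$ of $\sum_l|\langle e_\xi,e_{\omega_l}\rangle|^2$.

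If $\xi$ is within $\pi/n$ of a source, then $B(\xi)\ge4/(\pi^2\kappa)>0.4/\kappa$. By Parseval's identity, $\sum_\xi B(\xi)\le\kappa r$.

Split the snapshots into $C\log n$ groups of size at least $C(1+\eta)^2$, and take the median of the group means of $\operatorname{Re}Z$. By the Chebyshev and Hoeffding inequalities, with probability at least $11/12$ all $n$ estimates have error at most $0.1/\kappa$. The frequencies whose estimates are at least $0.3/\kappa$ then form a cover. ∎

### C. Determinant Tests

Fix a cover $\Xi$, and let $W$ be its closed $\pi/n$-neighborhood. Let $\mathcal F$ consist of the functions of norm at most one that are combinations of at most $Q$ exponentials with frequencies in
$$(W\cup\{0\})-(W\cup\{0\}).$$

For $U\subset W$ with $b=|U|\le r$, take an orthonormal basis $\phi_1,\dots,\phi_b$ of $[U]$. With rows indexed by sensors, define
$$d_U(x_1,\dots,x_b)=\det[\phi_1,\dots,\phi_b],\qquad D_Ug(x_1,\dots,x_{b+1})=\det[\phi_1,\dots,\phi_b,g].$$
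We set $d_\emptyset=1$. Changing the basis only multiplies these by a number of modulus one. The operator $D_U$ annihilates $[U]$ at every choice of sensors.

Recall that $a=\min\{k-1,r\}$. Arrange the draws into blocks as follows.

- If $k\ge2r+2$, let $J=\lfloor k/(2r+2)\rfloor$. Take disjoint blocks $X_1,X_1',\dots,X_J,X_J'$ of $r+1$ draws each.
- If $k<2r+2$, let $J=1$. Take $X_1=X_1'$ to be the first $a+1$ draws.

A function of fewer variables is evaluated at the first coordinates of a block.

A *test* consists of sets $U,V\subset W$ with $|V|\le|U|\le a$, and weights $\alpha,\alpha'$. The weights are tensor products of $|U|+1$ and $|V|+1$ members of $\mathcal F$, respectively. Use
$$L(g)=\frac1J\sum_{i=1}^J\alpha(X_i)D_Ug(X_i),\qquad L'(g)=\frac1J\sum_{i=1}^J\alpha'(X_i')D_Vg(X_i') \tag{7}$$
in (5), and let $\widehat T$ be the average of $Z$ over the $N$ snapshots. For the parameter $\theta=(\Omega,P)$, its mean is
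$$T_\theta=\mathbb E\big[\alpha(X_1)\overline{\alpha'(X_1')}K_\theta(X_1,X_1')\big],$$
where
$$K_\theta(\mathbf x,\mathbf x')=\sum_{l,j}P_{lj}\,D_Ue_{\omega_l}(\mathbf x)\,\overline{D_Ve_{\omega_j}(\mathbf x')}.$$
Set
$$\beta_\theta(U)^2=\eta+\sum_l\operatorname{dist}(e_{\omega_l},[U])^2.$$

**Lemma 1.** *There is a constant $C_1$ such that, with probability at least $11/12$, the true parameter satisfies*
$$|\widehat T-T_\theta|\le C_1N^{-1/2}\beta_\theta(U)\beta_\theta(V) \tag{8}$$
*for all tests simultaneously.*

*Proof:* Let $\psi_l$ and $\psi_l'$ be the components of $e_{\omega_l}$ orthogonal to $[U]$ and $[V]$. After normalization they belong to $\mathcal F$, unless they vanish. Since $L$ annihilates $[U]$ and $L'$ annihilates $[V]$, the statistic $Z$ is the sum of the terms
$$s_l\overline{s_j}L(\psi_l)\overline{L'(\psi_j')},\qquad \sigma s_lL(\psi_l)\overline{L'(w)},\qquad \sigma\overline{s_j}L(w)\overline{L'(\psi_j')},$$
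and
$$\sigma^2\Big(L(w)\overline{L'(w)}-\sum_xu_x\overline{v_x}\Big).$$

Regard the basis functions, the factors of the weights, and $\psi_l,\psi'_j$ as free arguments. Each term is linear or conjugate-linear in each of boundedly many arguments. If all arguments have supremum norm at most one, (6) bounds the standard deviations of the four types by $C$, $C\sqrt\eta$, $C\sqrt\eta$ and $C\eta$.

By Lemma 3(d), there is a fixed family $\chi_i$ with $\|\chi_i\|_\infty\le1$ such that every member of $\mathcal F$ equals $\sum_ic_i\chi_i$ with $|c_i|\le b_i$. The numbers $b_i$ are fixed and $\sum_ib_i\lesssim1$.

Expand each argument in this family, and apply the triangle inequality before taking expectations. The supremum over $\mathcal F$ of each centered sample mean then has expectation at most $CN^{-1/2}$ times $1$, $\sqrt\eta$, $\sqrt\eta$ or $\eta$, respectively. By Markov's inequality and homogeneity, with probability at least $11/12$ all tests satisfy
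$$|\widehat T-T_\theta|\lesssim N^{-1/2}\Big(\sqrt\eta+\sum_l\|\psi_l\|\Big)\Big(\sqrt\eta+\sum_l\|\psi_l'\|\Big).\qquad∎$$

**The estimator.** A candidate is a pair $\theta'=(\Omega',P')$, where $\Omega'\subset W$ has $r$ elements and $\kappa^{-1}I\preceq P'\preceq\kappa I$. Accept it if (8) holds for all tests with $\theta'$ in place of $\theta$. Return an accepted candidate whose minimum separation is at least half the supremum over accepted candidates. If $r=1$, any accepted candidate will do. If none is accepted, return anything.

For fixed draws and $\Xi$, these conditions are semialgebraic in the data, $P'$ and the numbers $e^{i\nu}$, $\nu\in\Omega'$. The choice can therefore be made measurably.

### D. Proof of Proposition 2

Work on the event of Lemma 1. The truth $\theta$ is accepted, so the output $\theta'$ has separation at least $\Delta/(2n)$. Put $\beta=\max\{\beta_\theta,\beta_{\theta'}\}$ and $K=K_\theta-K_{\theta'}$.

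*Step 1: a pointwise bound.* We claim that for $U,V\subset\Omega\cup\Omega'$ with $|V|\le|U|\le a$,
$$\max_{\mathbf x}|K(\mathbf x,\mathbf x)|\lesssim N^{-1/2}\beta(U)\beta(V). \tag{9}$$
Let $\Gamma_0=\Omega\cup\Omega'\cup\{0\}$ and $\mathcal Y=[\Gamma_0-\Gamma_0]$. This space has dimension at most $Q$ and is closed under conjugation. Both $K(\mathbf x,\mathbf x')$ and $K(\mathbf x,\mathbf x)$ belong to $\mathcal Y$ in each variable separately.

By Lemma 3(a), evaluation at a sensor is a functional of bounded norm on $\mathcal Y$. It is therefore the average against a bounded multiple of a member of $\mathcal F$. Use these members as the factors of $\alpha$ and $\alpha'$. When $X_1=X_1'$, take $\alpha'=1$ instead. This expresses any value $K(\mathbf x,\mathbf x)$ as a bounded multiple of $T_\theta-T_{\theta'}$ for some test. Both parameters satisfy (8), so (9) follows.

*Step 2: the two scales agree.* Take $U=V$. By the Cauchy–Binet formula, the average of $K_\theta(\mathbf x,\mathbf x)$ over $\mathbf x$ is
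$$(|U|+1)!\sum_{l,j}P_{lj}\langle\psi_j,\psi_l\rangle\asymp\sum_l\|\psi_l\|^2.$$
The same holds for $\theta'$. Hence (9) gives
$$\beta(U)^2\lesssim\min\{\beta_\theta(U),\beta_{\theta'}(U)\}^2+N^{-1/2}\beta(U)^2.$$
For $N\ge C$ we conclude that
$$\beta(U)\asymp\beta_\theta(U)\asymp\beta_{\theta'}(U). \tag{10}$$

*Step 3: consecutive orders.* Take $U\subset\Omega'$ with $|U|=a$, and $V\subset\Omega$ with $|V|=a-1$. Let $f$ be a unit vector orthogonal to $[\Omega']$, and define
$$\gamma_j=\sum_lP_{jl}\langle e_{\omega_l},f\rangle,\qquad g=\sum_j\gamma_je_{\omega_j}.$$
In $K(\mathbf x,\mathbf x)$, the variable $x_{a+1}$ occurs only in $D_U$. Expansion along the last row shows that the average of $\overline{f(x_{a+1})}\,D_Ue_\omega$ over $x_{a+1}$ is $d_U\,\langle f,e_\omega\rangle$. This vanishes for $\omega\in\Omega'$. Therefore (9) implies
$$|d_U(x_1,\dots,x_a)|\,|D_Vg(x_1,\dots,x_a)|\lesssim N^{-1/2}\beta(U)\beta(V). \tag{11}$$

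Let $h$ be the step supplied by Lemma 2 for $\Omega\cup\Omega'$, and let $\nabla_V$ be the annihilating filter defined in Appendix A. Evaluate (11) at $(th,\dots,(t+a-1)h)$, where $0\le t\le r-a$. A row operation gives $D_Vg=d_V\cdot(\nabla_Vg)(th)$. By Lemma 3(b), $|d_U|$ and $|d_V|$ are bounded below. Hence
$$|(\nabla_Vg)(th)|\lesssim N^{-1/2}\beta(U)\beta(V),\qquad 0\le t\le r-a.$$
For $\omega_j\notin V$, apply the further $r-a$ filters that remove the sources other than $\omega_j$. This gives
$$|\gamma_j|\,\Lambda(\omega_j,\Omega\setminus\{\omega_j\})\lesssim N^{-1/2}\beta(U)\beta(V). \tag{12}$$

*Step 4: choice of $V$.* For each $j$, let $V$ consist of the $a-1$ sources farthest from $\omega_j$, and put $A=\Lambda(\omega_j,V)$. For $\omega\in\Omega\setminus V$ and $\nu\in V$, the triangle inequality gives $\rho(\omega,\nu)\le2\rho(\omega_j,\nu)$. By Lemma 3(c) and (10), $\beta(V)^2\lesssim A^2+\eta$. Moreover,
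$$A\ge\Delta^{a-1},\qquad \Lambda(\omega_j,\Omega\setminus\{\omega_j\})\ge A\Delta^{r-a}.$$
Insert these bounds in (12). The vector $(\gamma_j)$ does not depend on $V$, and $P^{-1}$ is bounded. Thus
$$\max_l|\langle e_{\omega_l},f\rangle|\lesssim N^{-1/2}\beta(U)\,\frac{\sqrt{\lambda_{a-1}+\eta}}{\Delta^{r-1}}.$$
Maximizing over $f$ and using Lemma 3(c), we obtain for every $l$ and every $U\subset\Omega'$ of size $a$
$$\Lambda(\omega_l,\Omega')\lesssim N^{-1/2}\beta(U)\,\frac{\sqrt{\lambda_{a-1}+\eta}}{\Delta^{r-1}}. \tag{13}$$

*Step 5: choice of $U$.* Fix $l$ and put $\delta_l=\min_{\nu\in\Omega'}\rho(\omega_l,\nu)$. Every member of $\Omega'$ except a nearest one has $\rho$-distance at least $\Delta/4$ from $\omega_l$. Let $U$ consist of the $a$ members farthest from $\omega_l$.

If $a=r$, then (10) gives $\beta(U)^2\lesssim\eta$, and $\Lambda(\omega_l,\Omega')\gtrsim\delta_l\Delta^{r-1}$.

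If $a<r$, put $A'=\Lambda(\omega_l,U)$. As in Step 4,
$$\beta(U)^2\lesssim A'^2+\eta,\qquad A'\gtrsim\Delta^a,\qquad \Lambda(\omega_l,\Omega')\gtrsim\delta_lA'\Delta^{r-1-a}.$$

In both cases, (13) yields
$$\delta_l\lesssim\frac{\sqrt{(\lambda_{a-1}+\eta)(\lambda_a+\eta)}}{\sqrt N\,\Delta^{2r-2}}=\varepsilon\sqrt{\frac{H_k(\eta)}N}.$$
For $N\ge C(1+H_k(\eta))$ we get $\delta_l\le\varepsilon<1$, so $\Omega'$ is accurate. ∎

## V. THE COST OF ZERO FILLING

Let $\widetilde Y$ be the data matrix with zeros in place of the missing entries, and let $G=\widetilde Y\widetilde Y^H$. The estimator of [1] is a function of $G$. Allowing access to the observation pattern as well covers reweighting, diagonal correction and Toeplitz averaging of $G$, followed by any subspace or covariance-fitting method.

**Theorem 3.** *Consider independent loss, with fixed $r\ge2$, $n\ge n_0$ and $0<p<1$. There are $c_1,m_1>0$, depending on $r,n,p$, with the following property. Assume (2), $\sigma\le1$, $\varepsilon\le c_1\Delta$ and*
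$$m_1\le m\le c_1\frac{\Delta^2+\sigma^2}{\varepsilon^2\Delta^{4r-4}}. \tag{14}$$
*Then no estimator that depends only on $G$ and the observation pattern succeeds.*

The proof is in Appendix C. The upper limit in (14) has the order of $H_2(\sigma^2/2)$, which is the cost of reading only two sensors per snapshot. For $\sigma=0$ and $\varepsilon\asymp\Delta$ it has order $\Delta^{-4(r-1)}$. By Theorem 2, the unreduced data then need a number of snapshots that stays bounded as $\Delta\to0$.

### A. Previous Results

Wang and Nehorai [10] showed that the error of coarray MUSIC can remain positive at infinite SNR. For fixed sparse arrays with at least as many sources as sensors, the Cramér–Rao bound also stays positive [10], [11]. Theorem 1 gives the minimax dependence of such a floor on the separation when the sensors may be switched. Theorem 3 shows that zero filling creates a floor even when the data have none. The regime of [1] has per-sensor SNR of order $1/n$ and lies outside Theorem 3.

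## VI. CONCLUSION

For a fixed number of sources in white noise of known level, we found the minimax snapshot complexity of super-resolution with missing entries, up to constants and an additive logarithmic term. To this precision, random sensor selection is as good as adaptive selection. For a fixed array at high SNR, the optimal rate requires more than the zero-filled covariance.

Sharp constants, the dependence on a growing number of sources, and a practical algorithm with the same guarantee remain open.

## APPENDIX A
## PERTINENT RESULTS ON EXPONENTIAL SUMS

Here $\Gamma$ is a set of at most $Q$ frequencies, $n$ is large in terms of $Q$, and all constants depend only on $Q$. No separation is assumed. Lemma 2 is an integer version of decimation [15], proved by Vinogradov's classical recurrence argument. Continuous versions of the low coherence bound in Lemma 3(a) are known; see [17].

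**Lemma 2.** *There is an integer $h$ with $cn\le h\le n/(2Q)$ such that*
$$|e^{ih\omega}-e^{ih\nu}|\asymp\rho(\omega,\nu)\qquad\text{for all }\omega,\nu\in\Gamma.$$

*Proof:* The upper bound holds for every $h\le n$. For the lower bound, put $B=Q^2$, $M=(2B)!$ and $T=\lfloor n/(6QM)\rfloor$. Consider the steps $h=1+Mt$ with $T<t\le2T$.

For a nonzero difference $\delta$ of two members of $\Gamma$, put $\vartheta=c'\min\{1,n|\delta|\}$, where $c'>0$ is small. Call $t$ *bad* for $\delta$ if $|h\delta|<\vartheta$. If every $t$ were bad for some difference, one difference would have at least $T/B$ bad values. We rule this out.

Two of these values differ by some $1\le q\le2B$. So $qM\delta$ has a real representative $\gamma$ with $|\gamma|<2\vartheta$. Some residue class modulo $q$ contains at least $T/(2B^2)$ bad values. Along this class, the phase $h\delta$ moves in steps of $\gamma$.

If $\gamma\ne0$, the phase passes through the bad arc at most $T|\gamma|+2$ times. Each passage contains at most $4\vartheta/|\gamma|$ terms. Therefore
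$$\frac T{2B^2}\le4\vartheta T+\frac{8\vartheta}{|\gamma|}.$$
For $c'\le1/(16B^2)$ this gives $n|\gamma|\le C\vartheta$, with $C$ independent of $c'$. The same bound is trivial if $\gamma=0$.

Write $\delta=(2\pi j+\gamma)/(qM)$ with $j\in\mathbb Z$. For a bad step $h$,
$$|2\pi jh/(qM)|\le(1+C)\vartheta.$$
For small $c'$, this forces $qM$ to divide $jh$. Since $q$ divides $M$ and $h\equiv1\pmod M$, the step $h$ is coprime to $qM$. Hence $qM$ divides $j$. It follows that $n|\delta|\le Cc'\min\{1,n|\delta|\}$, which is impossible if $Cc'<1$. ∎

With this step, define
$$(\nabla_\nu g)(x)=g(x+h)-e^{ih\nu}g(x),\qquad \nabla_U=\prod_{\nu\in U}\nabla_\nu .$$
For $U\subset\Gamma$ and $\omega\in\Gamma$, the function $\nabla_Ue_\omega$ is a multiple of $e_\omega$, and the multiplier has modulus $\asymp\Lambda(\omega,U)$.

**Lemma 3.** *Let $U\subset\Gamma$ have $b$ elements, let $g\in[U]$, and suppose that $x_0,x_0+h,\dots,x_0+(b-1)h$ lie in the array.*

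*(a) We have $\|g\|_\infty\lesssim\max_{0\le t<b}|g(x_0+th)|$ and $\|g\|_\infty\lesssim\|g\|$.*

*(b) The determinant of an orthonormal basis of $[U]$ at these points has modulus at least $c$.*

*(c) For $\omega\in\Gamma$, we have $\operatorname{dist}(e_\omega,[U])\asymp\Lambda(\omega,U)$.*

*(d) If every member of $U$ is within $2\pi/n$ of a finite set $\Xi'$, then on the array*
$$g(x)=\sum_{\xi\in\Xi'}\sum_{j\ge0}c_{\xi j}\,e^{i\xi x}(x/n)^j,\qquad |c_{\xi j}|\le\frac{C^{j+1}}{j!}\|g\|.$$

In Lemma 1, part (d) is used with $\Xi'=(\Xi\cup\{0\})-(\Xi\cup\{0\})$, which has bounded size.

*Proof:* The case $U=\emptyset$ is trivial. Write $U=\{\nu_1,\dots,\nu_b\}$ and $z_j=e^{ih\nu_j}$. Let $\mathcal D$ be the union of the discs of a small fixed radius about the $z_j$. Near the $j$th disc, define
$$\zeta(z)=\nu_j+(ih)^{-1}\log(z/z_j).$$
If two of these neighborhoods meet, Lemma 2 shows that their frequencies are less than $1/n$ apart. The two definitions then agree modulo $2\pi$. Thus $e^{i\zeta(z)(x-x_0)}$ is analytic near $\overline{\mathcal D}$ for every integer $x$.

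Newton's interpolation formula, with the divided differences written as contour integrals, gives
$$g(x)=\sum_{j=1}^b(\nabla_{\nu_1}\cdots\nabla_{\nu_{j-1}}g)(x_0)\,\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{e^{i\zeta(z)(x-x_0)}}{(z-z_1)\cdots(z-z_j)}\,dz. \tag{15}$$
The contour has bounded length and stays a fixed distance from all the nodes. On it, $\zeta$ is within $C/n$ of $U$, so the numerator is bounded for $x$ in the array. This proves the first part of (a).

Averaging $\sum_{t<b}|g(x_0+th)|^2$ over $0\le x_0\le n/2$ gives an $x_0$ for which this sum is $O(\|g\|^2)$. This proves the second part of (a). With this $x_0$, (15) represents $g$ as an integral of $e^{i\zeta x}$ against a measure of total variation $O(\|g\|)$. Assign each $\zeta$ to a nearest $\xi\in\Xi'$ and expand $e^{i(\zeta-\xi)x}$ in its power series. This proves (d).

By (a), all singular values of the matrix in (b) are bounded below, which proves (b).

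For (c), assume $\omega\notin U$. Every $g\in e_\omega+[U]$ satisfies
$$\Lambda(\omega,U)\asymp|(\nabla_Ug)(0)|\lesssim\|g\|$$
by (a). Conversely, by (b) we can choose such a $g$ that vanishes at $0,h,\dots,(b-1)h$. Then $g(bh)=(\nabla_Ug)(0)$, and (a) applied to $U\cup\{\omega\}$ gives $\|g\|\lesssim\Lambda(\omega,U)$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 3

### A. A Path of Source Configurations

Start with nodes $t_l=3l$ and powers $P_l=1$. The map from $(P_l,t_l)_{l\le r}$ to the moments $\sum_lP_lt_l^j$, $0\le j\le2r-1$, has a nonsingular confluent Vandermonde Jacobian. So there is a smooth path $(P_l(\tau),t_l(\tau))$, $0\le\tau\le c$, along which the moments of order at most $2r-2$ are constant and the last one has derivative one. We may assume $1/2\le P_l\le2$ and $|t_l-3l|\le1/2$.

For smooth $\varphi$,
$$\frac d{d\tau}\sum_lP_l\varphi(t_l)=\varphi[t_1,t_1,\dots,t_r,t_r], \tag{16}$$
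where the right side is a divided difference. Indeed, both sides depend only on the values and first derivatives of $\varphi$ at the nodes, and they agree on polynomials of degree at most $2r-1$. Comparing the coefficients of $\varphi'(t_l)$ gives
$$P_l\dot t_l=\prod_{j\ne l}(t_l-t_j)^{-2}\asymp1.$$

Take independent circular Gaussian sources with powers $P_l$ and frequencies $\xi_l/n$, where $\xi_l=\Delta t_l$, in circular Gaussian noise. The two laws are those at $\tau=0$ and $\tau=\tau_1=C\varepsilon/\Delta$. For suitable $C$ and small $c_0$, both are admissible and their $2r$ frequencies are pairwise more than $2\varepsilon/n$ apart. So no estimate is accurate for both. The total power is constant, so their one-sensor laws coincide.

Fix a set $S$ of $k\ge2$ sensors. We may assume $\sigma>0$, since Hellinger distance is lower semicontinuous under weak convergence. Put $\eta=\sigma^2/k$ and $A_b=(\lambda_b+\eta)^{-1/2}$.

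Let $R(\tau)$ be the covariance on $S$. The Fisher information along the path is $I=\operatorname{tr}\big((R^{-1}\dot R)^2\big)$, and $\dot R$ has rank at most $2r$. Therefore
$$\sqrt I\lesssim\sup\{|u^H\dot Ru|:\ u^HRu=1\}.$$
For such a vector $u$, define $F(\xi)=\sum_{x\in S}\overline{u_x}e^{i\xi x/n}$. The normalization says that $\sum_lP_l|F(\xi_l)|^2+\sigma^2\sum_x|u_x|^2=1$. Hence
$$|F(\xi_l)|\lesssim1,\qquad \sup_{\xi\in\mathbb R}|F^{(b)}(\xi)|\le\sum_x|u_x|\le\eta^{-1/2}\quad(b\ge0). \tag{17}$$
By (16),
$$u^H\dot Ru=\Delta^{2r-1}E,\qquad E=(|F|^2)[\xi_1,\xi_1,\dots,\xi_r,\xi_r].$$
We show below that
$$|E|\lesssim A_{a-1}A_a. \tag{18}$$
Then $\mathrm{hel}^2\lesssim\tau_1^2\sup_\tau I\lesssim1/H_k(\eta)$. Since also $\mathrm{hel}^2\le1$, the proposition follows.

### B. The Case $k>r$

Order the nodes as $\xi_1,\dots,\xi_r,\xi_1,\dots,\xi_r$, and apply the Leibniz rule for divided differences to $F\overline F$. In each product, one factor has order at most $r-1$ and distinct nodes. By (17), that factor is
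$$O\big(\min\{\Delta^{1-r},\eta^{-1/2}\}\big)=O(A_{r-1}).$$
The other factor is at most $\eta^{-1/2}=A_r$. This proves (18).

### C. The Case $k\le r$

Now $a=k-1$. The function $F$ solves
$$\prod_{x\in S}\Big(\frac d{d\xi}-\frac{ix}n\Big)F=0,$$
a monic equation of order $k$ with bounded coefficients. On $[-1,1]$, the derivatives of order at most $2r$ of any solution are bounded by a constant times its largest initial derivative of order at most $a$. The constant does not depend on $S$.

Let $B=\max_{b\le a}\Delta^b|F^{(b)}(0)|$. At each $\xi_l$, the Taylor polynomial of degree $a$ differs from $F$ by $O(\Delta B)$. As a polynomial in $\xi/\Delta$, its coefficients are bounded by its values at the $r\ge a+1$ separated nodes $t_l$. Thus $B\lesssim1+\Delta B$, and so $B\lesssim1$ when $c_0$ is small. Together with (17), this gives
$$|F^{(b)}(0)|\lesssim A_b,\qquad b\le a.$$

This alone gives only $|E|\lesssim A_a^2$. A symmetry supplies the missing factor. Let $F_0(\xi)$ be the divided difference of $v\mapsto e^{i\xi v}$ at the $k$ points $x/n$, $x\in S$. It solves the same equation, with $F_0^{(b)}(0)=0$ for $b<a$ and $F_0^{(a)}(0)=i^a$.

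Write $F=\gamma F_0+F_1$ with $F_1^{(a)}(0)=0$. Then $|\gamma|\lesssim A_a$. On $[-1,1]$, the derivatives of order at most $2r$ are $O(1)$ for $F_0$ and $O(A_{a-1})$ for $F_1$.

Since $F_0(-\xi)=\overline{F_0(\xi)}$, the function $|F_0|^2$ is even. Its derivative of order $2r-1$ vanishes at zero, and is therefore $O(\Delta)$ between the nodes. Consequently,
$$|E|\lesssim\Delta A_a^2+A_{a-1}A_a+A_{a-1}^2.$$
Finally, $\Delta A_a\le A_{a-1}\le A_a$, which proves (18). ∎

## APPENDIX C
## PROOF OF THEOREM 3

In this appendix constants may depend on $r,n,p$, and $|\cdot|$ denotes the Euclidean norm of a vector or matrix. Put $v=\Delta^2+\sigma^2$, and use the two laws of Appendix B, indexed by $0$ and $1$.

For $m\ge m_1$, with probability at least $0.99$ every set of one or two sensors occurs as the observed set between $cm$ and $m$ times. Condition on such a pattern. Write $G_i=A_i+B_i$, where $A_i$ comes from the snapshots with at most two entries and $B_i$ from the rest. These two parts are independent. By Proposition 3 and (14),
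$$\mathrm{TV}(A_0,A_1)\lesssim\sqrt{m/H_2(\sigma^2/2)}\lesssim\sqrt{c_1}. \tag{19}$$

*The law of $A_0$ is insensitive to small shifts.* We claim that for every deterministic Hermitian matrix $D$,
$$\mathrm{TV}(A_0,A_0+D)\lesssim|D|/\sqrt{mv}. \tag{20}$$
We may assume $|D|\le\sqrt{mv}$. For each pair $x<x'$, let $\mathbf y,\mathbf y'$ be the vectors of readings at $x,x'$ in the snapshots with exactly this observed set. Given $\mathbf y$, the entries of $\mathbf y'$ are independent Gaussians with variance
$$\min_{z\in\mathbb C}\Big\{\sum_lP_l\big|e^{i\xi_l(x'-x)/n}-z\big|^2+\sigma^2(1+|z|^2)\Big\}\gtrsim v.$$
The last inequality uses $r\ge2$.

Replace $\mathbf y'$ by $\mathbf y'+D_{x'x}\mathbf y/|\mathbf y|^2$. This adds $D_{x'x}$ to the corresponding entry of $A_0$. Since $\mathbb E|\mathbf y|^{-2}\lesssim1/m$, it changes the law by $O(|D|/\sqrt{mv})$ in total variation.

After doing this for every pair, we have $A_0+D$ up to a random diagonal error of expected size $O(|D|)$. This error is independent of the snapshots with one entry. Those snapshots add to each diagonal entry an independent gamma variable, whose density is unimodal and bounded by $C/\sqrt m$. Removing the diagonal error therefore costs $O(|D|/\sqrt m)$ in total variation. This proves (20).

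*The matrices $B_0$ and $B_1$ can be coupled closely.* Write the source signals as $\sqrt{P_l}\,g_l$, with $g$ standard Gaussian. The two vectors $(\sqrt{P_l})_l$ have equal length, so a real rotation $O$ with $|O-I|\lesssim\tau_1$ takes the first to the second. Use $g$ under the first law and $Og$ under the second, with the same noise.

The sums $\sum_l\sqrt{P_l}\,g_l$ then agree. The remaining part of the signal, $\sum_l\sqrt{P_l}\,g_l(e^{i\xi_lx/n}-1)$, changes by $O(\tau_1\Delta)$ in $L^4$. By (16), the entries of the two covariances differ by $O(\tau_1\Delta^{2r-1})$. Coupling the snapshots independently and bounding the mean and variance, we obtain
$$\mathbb E|B_1-B_0|\lesssim m\tau_1\Delta^{2r-1}+\sqrt m\,\tau_1\Delta\lesssim(\sqrt{c_1}+c_1)\sqrt{mv}.$$

Take this coupling independent of $A_0$, and apply (20) conditionally on $(B_0,B_1)$. Together with (19), this gives
$$\mathrm{TV}(G_0,G_1)\lesssim\sqrt{c_1}+c_1.$$
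For small $c_1$, the two joint laws of $G$ and the observation pattern are less than $1/2$ apart in total variation. No estimator based on them can succeed under both. ∎
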